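\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{asmp}{Assumption}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\newcommand{\EV}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pk}{\mathcal{P}}
\newcommand{\Nk}{\mathcal{N}}
\newcommand{\Kk}{\mathcal{K}}
\newcommand{\Lt}{\mathcal{L}_2}
\newcommand{\nT}[2][T]{\|#2\|_{[#1]}}
\allowdisplaybreaks

\begin{document}
\title{Data-Driven Probabilistic $\mathcal{L}_2$-Gain Stabilization under I.I.D.\ Noise: The Exact Gain Threshold and Finite-Horizon Failure Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
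Random actuation errors generally rule out a deterministic $\Lt$ gain bound. Yan, Han, Bao and Huang therefore gave a data-driven design under which a gain level $\gamma$ ultimately fails with probability at most $(\rho\gamma_1^2+(1-\rho)\gamma_2^2)/\gamma^2$, where $\gamma_1,\gamma_2$ are competing design parameters and $\rho$ is the forecast share of the disturbance power. This article sharpens their theorem for an exactly represented stabilizable system, a deterministic forecast, and independent i.i.d.\ noises with known positive definite covariances. The ultimate failure probability can be made zero whenever the above bound is below one, and $\gamma_1,\gamma_2$ can approach their separate infima together. No causal controller with finite mean-square gain, even a nonlinear one, can guarantee a lower threshold. We also bound the failure probability at a given horizon, uniformly over noise distributions and forecasts of a given minimum power. Its long-horizon value is governed by a number $\lambda^*$ computed by semidefinite programming. If $\lambda^*<1$, the optimum over linear time-invariant controllers is exactly $1-e^{-\lambda^*}$. If $\lambda^*>1$, the value is one for every controller with finite mean-square gain.
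\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} fundamental lemma \cite{Willems} allows measured trajectories to replace a model of a linear system. It underlies data-driven methods for stabilization and predictive control \cite{DePersis,Markovsky}, and recent data-driven work addresses dissipativity under output feedback \cite{Kristovic} and Gaussian behaviors \cite{Sasfi}.

When the applied input differs randomly from the commanded one, the ratio $\Gamma_T$ of the output norm to the disturbance norm over $T$ steps is a random variable. Yan, Han, Bao and Huang \cite{Yan} proposed to control its distribution using noisy measurements and a disturbance forecast. Their main result \cite[Theorem~3]{Yan} gives linear matrix inequalities (LMIs) for the guarantee
\begin{equation}\label{eq:old}
\lim_{T\to\infty}\Pb\{\Gamma_T\le\gamma\}\ge1-\frac{\rho\gamma_1^2+(1-\rho)\gamma_2^2}{\gamma^2}.
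\end{equation}
The conditions are only sufficient, and they force a trade-off between the forecast gain $\gamma_1$ and the noise gain $\gamma_2$. The guarantee leaves a positive failure probability at every level, and it concerns only the limit $T\to\infty$.

This paper addresses these limitations for independent, identically distributed (i.i.d.) noises with known covariances. Theorem~\ref{thm:main} replaces the right side of \eqref{eq:old} by one whenever it is positive, under weaker LMIs that have no trade-off. It also proves that no stabilizing causal controller can guarantee a lower threshold. Theorem~\ref{thm:finite} treats a fixed horizon and an unknown distribution. It gives an explicit bound and a convex design that is asymptotically optimal among linear time-invariant (LTI) controllers, apart from one boundary case. It also locates the level below which every stabilizing controller has worst-case failure probability tending to one. Above that level, with noisy sensors, we obtain only upper and lower bounds on what nonlinear controllers can achieve.

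Several ingredients are known. Two-degree-of-freedom design is classical \cite{Youla}, as are the addition of $\mathcal H_2$ and $\mathcal H_\infty$ contributions for independent inputs \cite{Zhou} and the pathwise analysis of quadratic costs \cite{Chen}. Least favorable Gaussian noise is central to distributionally robust linear quadratic control \cite{Taskesen}, which concerns expected costs. Closest to our second theorem is \cite{VanParys}, which designs linear controllers for chance constraints over all noise processes with given first and second moments. Here the constraint compares two accumulated energies, and independence in time is exploited. For this we use the sharp inequality of Fu et al.\ \cite{Fu}, which builds on \cite{Vlassis}; see also \cite{Nie,Ling} and the earlier partial result \cite{Luczak}. The rare-jump distributions below are adapted from the extremizers of that inequality. Our contributions are the reduction of the closed-loop gain to such a sum, the resulting synthesis, and the converses in probability.

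Section~\ref{sec:prelim} describes the setting. Section~\ref{sec:design} contains the designs and their converses. Section~\ref{sec:example} works out an example, and Section~\ref{sec:conclusion} concludes. The lower bounds for nonlinear controllers are proved in the Appendix.

\textbf{Notation.} For a vector, $\|x\|_M^2=x^\top Mx$. For a signal, $\nT{v}^2=\sum_{k=1}^T\|v_k\|^2$ and $(h*v)_k=\sum_{j=0}^{k-1}h_jv_{k-j}$. The sum of the positive eigenvalues of a symmetric matrix $M$ is $\tr[M]_+$. Stacking and block diagonal concatenation are written $\col$ and $\diag$. A block $*$ is determined by symmetry.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}
\subsection{Background on the Data-Driven Representation}
Consider a controllable LTI behavior with manifest variable $w=(y,u,d)$, where $y\in\mathbb R^{\mathsf y}$ depends causally on the inputs $u,d$. Let $L$ be at least its lag. As in the design of \cite{Yan}, we are given a matrix $\F$ whose columns form a basis of the $(L+1)$-step trajectories. Such a matrix is obtained from exact data by \cite{Willems}, and from noisy data in the large-sample limit \cite[Lemma~1]{Yan}. Errors in $\F$ are not considered.

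Define the parameterizer $g_k$ by $\col(w_{k-L},\dots,w_k)=\F g_k$. Let $\Pi_-$ and $\Pi_+$ select the oldest and the newest $L$ samples of this window, and let $\Pi_u,\Pi_d$ select $u_k,d_k$. The past $L$ samples and the current inputs determine the window, so
\begin{equation}\label{eq:plant}
g_k=Ag_{k-1}+Bu_k+Ed_k,\qquad y_k=Cg_k,\qquad w_k=Hg_k,
\end{equation}
where $C$ and $H$ consist of rows of $\F$ and
\[
[A\ \ B\ \ E]=\col(\Pi_-\F,\Pi_u\F,\Pi_d\F)^\dagger\diag(\Pi_+\F,I,I).
\]
The matrices $A,B,E$ are $\mathcal E_p,\mathcal E_u,\mathcal E_f$ in \cite{Yan}. Since $\Pi_u\F B=I$, the matrix $B$ has full column rank. Since $L+1$ consecutive values of $w$ determine $g$, the pair $(A,H)$ is detectable.

\subsection{Problem Formulation}
The signals are
\[
d_k=\bar d_k+\Delta d_k,\qquad u_k=\bar u_k+\Delta u_k,\qquad w_k^m=w_k+n_k,
\]
where $\bar u$ is commanded and $w^m$ is measured. The forecast $\bar d_k=\EV[d_k]$ is any deterministic sequence, and $g_0$ is a fixed vector that the designs do not use. For $k\ge1$ write $\xi_k^d=\Delta d_k$, $\xi^u_k=\Delta u_k$ and $\xi^n_k=n_{k-1}$. The index $i$ always ranges over $\{d,u,n\}$.

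\begin{asmp}\label{as}
The pair $(A,B)$ is stabilizable. The processes $\xi^i$ are mutually independent, and each is i.i.d.\ with zero mean and known covariance $S_i>0$.
\end{asmp}

This assumption is in force throughout, and Remark~\ref{rem:asmp} compares it with \cite{Yan}. Any noise distribution satisfying it is called \emph{admissible}. Set
\[
\Gamma_T=\frac{\nT y}{\nT d},\qquad D_T=\nT{\bar d}^2,\qquad \rho_T=\frac{D_T}{D_T+T\tr S_d}.
\]
The event $\Gamma_T\le\gamma$ means $\nT y\le\gamma\nT d$. The weight $\rho$ in \eqref{eq:old} is $\lim\rho_T$.

\begin{defn}[Controllers]
A controller chooses $\bar u_k$ as a measurable function of $\bar d_1,\dots,\bar d_k$, $w_0^m,\dots,w^m_{k-1}$ and an independent random seed. It is \emph{stabilizing} if it has finite mean-square gain, that is, for some $c>0$,
\begin{equation}\label{eq:stab}
\EV\nT g^2\le c\,(T+D_T)
\end{equation}
for all horizons, forecasts and admissible distributions. An \emph{LTI controller} is a finite-dimensional LTI system from $(\bar d_k,w^m_{k-1})$ to $\bar u_k$, started at rest, that makes the closed-loop state matrix Schur. Every LTI controller is stabilizing.
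\end{defn}

\begin{defn}[Worst-Case Failure Probability]
For a controller, a level $\gamma$ and a power $m>0$, let $p_T$ be the supremum of $\Pb\{\Gamma_T>\gamma\}$ over admissible distributions and forecasts with $D_T\ge mT$.
\end{defn}

\begin{rem}\label{rem:pad}
Neither \eqref{eq:stab} nor $p_T$ changes if covariances $\Lambda_i\le S_i$ are also allowed. To see this, replace each sample, independently with probability $\theta$, by a centered Gaussian vector of covariance $\Lambda_i+(S_i-\Lambda_i)/\theta$. The new distribution is admissible, and on $[1,T]$ it dominates $(1-\theta)^{3T}$ times the original one. Now let $\theta\to0$.
\end{rem}

\section{Optimal Probabilistic $\Lt$-Gain Stabilization Design}\label{sec:design}
We first collect facts on estimation and output energy. We then treat a fixed noise distribution, the worst distribution at each horizon, and a constant forecast.

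\subsection{Parameterizer Estimation and Output Energy}\label{sec:lqg}
The steady-state Kalman filter is given by the stabilizing solution of
\[
\Pk^-=A\Pk A^\top+ES_dE^\top+BS_uB^\top,\quad
\Kk=\Pk^-H^\top(H\Pk^-H^\top+S_n)^{-1},\quad \Pk=(I-\Kk H)\Pk^-.
\]
Put $\Nk=\Pk^--\Pk$. Write $\Pk_\Lambda,\Nk_\Lambda$ when $S_d$ is replaced by $\Lambda$, where $0<\Lambda\le S_d$.

We use the following standard linear quadratic Gaussian (LQG) facts \cite{Astrom,Anderson}. For $\epsilon>0$ let $Q=C^\top C+\epsilon I$. The matrices defined by
\[
M_0=Q,\qquad \|x\|^2_{M_{j+1}}=\|x\|_Q^2+\min_u\|Ax+Bu\|^2_{M_j}
\]
increase to a limit $M=Q+(A+BK)^\top M(A+BK)$, with $A+BK$ Schur. Take zero initial state, zero forecast and Gaussian noise with covariances $(\Lambda,S_u,S_n)$. Then a linear causal law minimizes $N^{-1}\EV\nT[N]{Q^{1/2}g}^2$. As $N\to\infty$, the minimum tends to $\tr(M\Nk_\Lambda)+\tr(Q\Pk_\Lambda)$, which is the stationary cost of an LTI controller. Define
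\begin{equation}\label{eq:J}
J(\Lambda)=\inf_{\epsilon>0}\,[\tr(M\Nk_\Lambda)+\tr(Q\Pk_\Lambda)].
\end{equation}

\begin{lem}\label{lem:slln}
Let $z=\bar z+h*\xi$, where $\bar z$ is deterministic, $\sum_j\|h_j\|<\infty$, and $\xi$ is i.i.d.\ with zero mean and covariance $S$. Almost surely,
\[
\nT z^2=\nT{\bar z}^2+T\sum_j\tr(h_jSh_j^\top)+o(T+\nT{\bar z}^2).
\]
\end{lem}
\begin{proof}
Suppose first that $h$ has finite support. The strong law, applied to each residue class of $k$ modulo $j+1$, shows that $T^{-1}\sum_k\xi_k\xi_{k-j}^\top$ tends to $S$ for $j=0$ and to zero for $j>0$. This handles $\nT{h*\xi}^2$. For fixed $j$, the cross terms $\bar z_k^\top h_j\xi_{k-j}$ are independent and centered, with variances $O(\|\bar z_k\|^2)$. With $a_k=k+\nT[k]{\bar z}^2$ we have $\sum_k\|\bar z_k\|^2/a_k^2<\infty$, so their sum is $o(a_T)$ by Kolmogorov's criterion.

In general, truncating $h$ after lag $l$ changes $\nT z$ by at most $\nT\xi\sum_{j>l}\|h_j\|$. Since $\nT\xi^2/T\to\tr S$, letting $l\to\infty$ finishes the proof.
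\end{proof}

\subsection{The Exact Gain Threshold - the General Case}
Consider the following LMIs in $W_1>0$, $W_2>0$, $Y_1$, $Y_2$, $K_d$ and $X$:
\begin{subequations}\label{eq:lmi}
\begin{align}
&\begin{bmatrix}W_1&*&*&*\\0&\gamma_1^2I&*&*\\CW_1&0&I&*\\AW_1+BY_1&E+BK_d&0&W_1\end{bmatrix}\ge0,\label{eq:ff}\\
&\begin{bmatrix}W_2&*&*\\CW_2&I&*\\AW_2+BY_2&0&W_2\end{bmatrix}\ge0,\quad
\begin{bmatrix}X&*\\\Nk^{1/2}&W_2\end{bmatrix}\ge0,\quad
\tr X+\tr(C\Pk C^\top)\le\gamma_2^2\tr S_d.\label{eq:fb}
\end{align}
\end{subequations}
The two groups share no variable. Let $\gamma_1^*$ and $\gamma_2^*$ be the infima of the feasible $\gamma_1\ge0$ and $\gamma_2\ge0$. With $K_1=Y_1W_1^{-1}$ and $K_2=Y_2W_2^{-1}$, the controller consists of a noise-free reference
\begin{equation}\label{eq:ref}
u^r_k=K_1r_{k-1}+K_d\bar d_k,\qquad r_k=Ar_{k-1}+Bu_k^r+E\bar d_k,\qquad r_0=0,
\end{equation}
and a feedback on the estimated deviation from it, started at $\hat g_0^-=0$:
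\begin{equation}\label{eq:ctrl}
\bar u_k=u_k^r+K_2(\hat g_{k-1}-r_{k-1}),\quad
\hat g_k^-=A\hat g_{k-1}+B\bar u_k+E\bar d_k,\quad
\hat g_k=\hat g_k^-+\Kk(w_k^m-H\hat g_k^-).
\end{equation}

\begin{thm}\label{thm:main}
Under Assumption~\ref{as}, the following hold.
\begin{enumerate}
\item[(i)] If \eqref{eq:lmi} holds, then for every forecast and admissible distribution the controller \eqref{eq:ref}--\eqref{eq:ctrl} gives
\begin{equation}\label{eq:as}
\limsup_{T\to\infty}\,[\Gamma_T^2-\rho_T\gamma_1^2-(1-\rho_T)\gamma_2^2]\le0\quad\text{almost surely}.
\end{equation}
In particular, $\Pb\{\Gamma_T\le\gamma\}\to1$ if $\rho_T\to\rho$ and $\gamma^2>\rho\gamma_1^2+(1-\rho)\gamma_2^2$.
\item[(ii)] For all $\gamma_1>\gamma_1^*$ and $\gamma_2>\gamma_2^*$, \eqref{eq:lmi} has a strict solution. Every strict solution gives an LTI controller.
\item[(iii)] Let $\rho\in[0,1)$, $\gamma^2<\rho\gamma_1^{*2}+(1-\rho)\gamma_2^{*2}$ and $\delta>0$. For every stabilizing controller there is a bounded forecast with $\rho_T\to\rho$ such that, under admissible Gaussian noise, $\limsup_T\Pb\{\Gamma_T\le\gamma\}\le\delta$.
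\end{enumerate}
\end{thm}
\begin{proof}
(i) A Schur complement in \eqref{eq:ff} gives $W_1^{-1}\ge C^\top C$ and
\begin{equation}\label{eq:diss}
\|r_k\|^2_{W_1^{-1}}\le\|r_{k-1}\|^2_{W_1^{-1}}-\|Cr_{k-1}\|^2+\gamma_1^2\|\bar d_k\|^2.
\end{equation}
Summing yields $\nT{Cr}^2\le\gamma_1^2D_T$. Put $e=g-\hat g$, $x=\hat g-r$, $\nu=w^m-H\hat g^-$ and $A_2=A+BK_2$. Then $y=Cr+Cx+Ce$, where
\[
e_k=(I-\Kk H)(Ae_{k-1}+E\Delta d_k+B\Delta u_k)-\Kk n_k,\qquad x_k=A_2x_{k-1}+\Kk\nu_k.
\]
The signals $e,\nu,x$ do not depend on the forecast, and $(I-\Kk H)A$ is Schur. The first LMI in \eqref{eq:fb} implies
\[
O:=\sum_{j\ge0}(CA_2^j)^\top CA_2^j\le W_2^{-1}.
\]
Hence $CA_2^j\to0$. The decay is exponential because this sequence satisfies a linear recurrence. Consequently
\begin{equation}\label{eq:loop}
y=\bar y+\sum_ih^i*\xi^i,\qquad \nT{\bar y}\le\gamma_1\sqrt{D_T}+\kappa,
\end{equation}
where $\bar y$ is deterministic, the $h^i$ decay exponentially, and $\kappa^2<\infty$ is the energy of the response to $g_0$.

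In the stationary regime, $\Kk\nu$ is white with covariance $\Nk$, while $e_k$ has covariance $\Pk$ and is uncorrelated with $\nu_j$ for $j\le k$. These are second-order properties, so they hold for every admissible distribution. Computing the stationary output variance gives
\[
\sum_{i,j}\tr(h^i_jS_ih_j^{i\top})=\tr(O\Nk)+\tr(C\Pk C^\top)\le\gamma_2^2\tr S_d.
\]
By Lemma~\ref{lem:slln}, almost surely,
\[
\nT y^2\le\gamma_1^2D_T+\gamma_2^2T\tr S_d+o(T+D_T),\qquad \nT d^2=D_T+T\tr S_d+o(T+D_T).
\]
Dividing proves \eqref{eq:as}.

(ii) A stabilizing gain and a strict Lyapunov inequality give a strict solution for large $\gamma_1,\gamma_2$. The LMIs are jointly affine in their variables and $\gamma_1^2,\gamma_2^2$. Convex combinations with nearly optimal solutions therefore give the first claim. For a strict solution, the closed loop is block triangular in the coordinates $(r,\hat g^--r,g-\hat g^-)$. Its diagonal blocks $A+BK_1$, $A_2$ and $A(I-\Kk H)$ are Schur.

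(iii) We need the following lemma, proved in Appendix~\ref{app:gauss}.
\begin{lem}\label{lem:gauss}
Let $m\ge0$, $0<\Lambda\le S_d$, $\delta>0$ and
\begin{equation}\label{eq:gap}
\gamma^2(m+\tr\Lambda)<\gamma_1^{*2}m+J(\Lambda).
\end{equation}
For every stabilizing controller there is a bounded forecast with $D_T/T\to m$ such that $\limsup_T\Pb\{\Gamma_T\le\gamma\}\le\delta$ under Gaussian noise with covariances $(\Lambda,S_u,S_n)$. If $m=0$, the forecast is zero, and \eqref{eq:stab} is needed only for that forecast.
\end{lem}
For each $\epsilon$, the choice $W_2=M^{-1}$, $Y_2=KW_2$, $X=\Nk^{1/2}M\Nk^{1/2}$ satisfies \eqref{eq:fb} with $\gamma_2^2\tr S_d=\tr(M\Nk)+\tr(Q\Pk)$. Thus $J(S_d)\ge\gamma_2^{*2}\tr S_d$. Apply the lemma with $\Lambda=S_d$ and $m=\rho\tr S_d/(1-\rho)$.
\end{proof}

\begin{rem}
The conditions of \cite[Theorem~3]{Yan} are \eqref{eq:lmi} with the extra constraints $W_1=W_2$ and $Y_1=Y_2$. Indeed, in the notation of that paper, $\F_p+\F_zK_g=A+BK_1$ under the bijection $K_1=\Pi_u\F(\F_p+\F_zK_g)$, and likewise for the forecast gain. When $K_1=K_2$, the reference cancels from \eqref{eq:ctrl}, leaving the control law of \cite{Yan} with the steady-state filter. That law therefore already satisfies \eqref{eq:as}. The trade-off between $\gamma_1$ and $\gamma_2$ is caused by the extra constraints.
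\end{rem}

\begin{rem}\label{rem:asmp}
Stabilizability is implied by the LMIs of \cite{Yan}. By controllability of the behavior, a non-Schur mode not reached by $u$ is reached by $d$. A bounded resonant forecast would make it grow at least linearly, contradicting \eqref{eq:diss}.

Part (i) uses $S_i>0$ only for $\tr S_d>0$ and for a stabilizing filter. It needs only the pairwise independence assumed in \cite{Yan}, since each product in Lemma~\ref{lem:slln} involves at most two channels.

If $n$ is merely uncorrelated in time, the weaker LMIs still give the failure bound in \eqref{eq:old}. Let $\beta=\rho\gamma_1^2+(1-\rho)\gamma_2^2<\gamma^2$ and $a=(1-\rho)\sum_j\tr(h^n_jS_nh_j^{n\top})/\tr S_d\le\beta$. The inner product of $h^n*\xi^n$ with the rest of $y$ has second moment $O(T+D_T)$. Lemma~\ref{lem:slln} for the rest and Markov's inequality for $\nT{h^n*\xi^n}^2$ give $\limsup_T\Pb\{\Gamma_T>\gamma\}\le a/(\gamma^2-\beta+a)\le\beta/\gamma^2$.
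\end{rem}

\subsection{The Worst-Case Failure Probability - Finite Horizons}
The convergence in Theorem~\ref{thm:main} is not uniform in the distribution, so $p_T$ requires its own design. Fix $m>0$ and $\gamma>\gamma_1^*$, and put $\iota_d=1$, $\iota_u=\iota_n=0$. For a triple $G=(G_d,G_u,G_n)$ of positive semidefinite matrices, let
\[
\mu_\gamma(G)=\sum_i\tr\big[S_i^{1/2}(G_i-\iota_i\gamma^2I)S_i^{1/2}\big]_+ .
\]
An LTI controller has Gramians $G_i=\sum_jh_j^{i\top}h_j^i$, where $h^i$ is the impulse response from $\xi^i$ to $y$. Define
\begin{equation}\label{eq:lambda}
\mu^*=\inf_{\rm LTI}\mu_\gamma(G),\qquad \mu^\circ=\inf_{\rm LTI}\mu_\gamma(G_d,G_u,0),\qquad
(\lambda^*,\lambda^\circ)=\frac{(\mu^*,\mu^\circ)}{(\gamma^2-\gamma_1^{*2})m}.
\end{equation}

To compute these numbers we use the change of variables of \cite{Scherer,Masubuchi}. With variables $W,\Omega$ (symmetric), $Y,\Theta,\Psi,D_c$, set
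\begin{gather*}
\mathbf W=\begin{bmatrix}W&I\\I&\Omega\end{bmatrix},\qquad
\mathbf A=\begin{bmatrix}AW+BY&A+BD_cH\\\Theta&\Omega A+\Psi H\end{bmatrix},\qquad \mathbf C=[CW\ \ C],\\
\mathbf B_d=\col(E,\Omega E),\qquad \mathbf B_u=\col(B,\Omega B),\qquad \mathbf B_n=\col(BD_c,\Psi).
\end{gather*}
The design conditions are
\begin{equation}\label{eq:lmi2}
\begin{bmatrix}\mathbf W&*&*\\\mathbf C&I&*\\\mathbf A&0&\mathbf W\end{bmatrix}>0,\qquad
\begin{bmatrix}X_i+\iota_i\gamma^2I&*\\\mathbf B_i&\mathbf W\end{bmatrix}>0,\qquad X_i\ge0\quad(i=d,u,n).
\end{equation}
The reference \eqref{eq:ref} is kept. With $\omega_k=w^m_{k-1}-Hr_{k-1}$ and $\Upsilon=W^{-1}-\Omega<0$, the feedback is
\begin{gather}
\bar u_k=u_k^r+C_c\chi_{k-1}+D_c\omega_k,\qquad \chi_k=A_c\chi_{k-1}+B_c\omega_k,\qquad\chi_0=0,\label{eq:ctrl2}\\
C_c=YW^{-1}-D_cH,\quad B_c=\Upsilon^{-1}(\Psi-\Omega BD_c),\quad
A_c=\Upsilon^{-1}[\Theta-\Omega(AW+BY)]W^{-1}-B_cH.\nonumber
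\end{gather}
For this loop, let $\kappa^2$ be the energy of the output response to $g_0$. Let $\eta$ be the $\mathcal H_\infty$ norm of the system with impulse response $[h^dS_d^{1/2}\ \ h^uS_u^{1/2}\ \ h^nS_n^{1/2}]$.

\begin{thm}\label{thm:finite}
Let Assumption~\ref{as} hold, $m>0$ and $\gamma>\gamma_1^*$.
\begin{enumerate}
\item[(i)] Suppose that \eqref{eq:ff} holds with $\gamma_1<\gamma$ and that \eqref{eq:lmi2} holds. Put $\mu=\sum_i\tr(X_iS_i)$, $\beta_T=\gamma_1\sqrt{D_T}+\kappa$ and $a_T=\gamma^2D_T-\beta_T^2$. For every horizon, forecast and admissible distribution, and every $t$ with $(T+1)\mu\le t<a_T$, the controller \eqref{eq:ref}, \eqref{eq:ctrl2} gives
\begin{equation}\label{eq:finite}
\Pb\{\Gamma_T>\gamma\}\le1-\Big(1-\frac\mu t\Big)^T+\frac{4\big(\eta\beta_T+\gamma^2\sqrt{\|S_d\|D_T}\big)^2+2\eta^4\mathsf yT}{(a_T-t)^2}.
\end{equation}
If $\lambda:=\mu/((\gamma^2-\gamma_1^2)m)<1$, then $p_T\le1-e^{-\lambda}+O(T^{-1/3})$. The infimum of $\lambda$ over these designs is $\lambda^*$, and it is approached by LTI controllers.
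\item[(ii)] Every LTI controller has $\liminf_Tp_T\ge1-e^{-\lambda^*}$. Hence
\[
\inf_{\rm LTI}\ \limsup_{T\to\infty}p_T=1-e^{-\lambda^*}\qquad\text{if }\lambda^*<1.
\]
\item[(iii)] If $\lambda^*>1$, every stabilizing controller has $p_T\to1$.
\item[(iv)] Every stabilizing controller has $\liminf_Tp_T\ge1-e^{-\lambda^\circ}$.
\end{enumerate}
\end{thm}

The proof uses three lemmas. The first is a rescaling of the case $\delta\ge1$ of \cite[Theorem~1.1]{Fu}.

\begin{lem}[Fu et al.\ \cite{Fu}]\label{lem:fu}
If $x_1,\dots,x_T$ are independent nonnegative random variables with mean $\mu>0$, and $t\ge(T+1)\mu$, then $\Pb\{\sum_kx_k\ge t\}\le1-(1-\mu/t)^T$.
\end{lem}

The second reduces the energy balance to a sum of independent terms. Its error bound involves only second moments, so it is uniform in the distribution.

\begin{lem}\label{lem:split}
Let the noise covariances be at most $S_i$. Let $z=\bar z+\sum_{k\le T}\sum_i\Phi_k^i\xi_k^i$ be a random vector with covariance at most $\eta^2I$, where $\bar z$ and $\Phi^i_k$ are deterministic. Put $G_{i,k}=\Phi_k^{i\top}\Phi_k^i$. Then
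\begin{equation}\label{eq:split}
\|z\|^2-\gamma^2\nT d^2=\|\bar z\|^2-\gamma^2D_T+U+R,\qquad U=\sum_{k\le T}\sum_i\|\xi^i_k\|^2_{G_{i,k}-\iota_i\gamma^2I},
\end{equation}
where $\EV R^2\le4\big(\eta\|\bar z\|+\gamma^2\sqrt{\|S_d\|D_T}\big)^2+2\eta^4\dim z$.
\end{lem}
\begin{proof}
Enumerate the independent vectors $\Phi^i_k\xi^i_k$ as $z_a$, with covariances $\Sigma_a$. Expanding the squares gives $R=R_1+R_2$, where
\[
R_1=2\bar z^\top(z-\bar z)-2\gamma^2\sum_k\bar d_k^\top\xi_k^d,\qquad R_2=2\sum_{a<b}z_a^\top z_b.
\]
The triangle inequality bounds $\EV R_1^2$ by the first term claimed. The products $z_a^\top z_b$ are square integrable. They are orthogonal to each other and to $R_1$, because in each mixed product some centered independent factor occurs only once. Thus
\[
\EV R_2^2=4\sum_{a<b}\tr(\Sigma_a\Sigma_b)\le2\tr\Big[\Big(\sum_a\Sigma_a\Big)^2\Big]\le2\eta^4\dim z.\qedhere
\]
\end{proof}

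\begin{lem}\label{lem:jump}
Let $0<\mu\le\mu_\gamma(G)$ and $a,\theta>0$. Suppose that, outside a set of at most $\theta T$ times $k$, we have $G_{i,k}\ge G_i$ for all $i$. For $T\ge\mu/a$ there are independent centered i.i.d.\ noises, with covariances at most $S_i$, for which
\[
\Pb\{U\ge aT\}\ge1-e^{-\mu/a}-\theta\mu/a.
\]
\end{lem}
\begin{proof}
Let $\varsigma=\mu/\mu_\gamma(G)$, and take an orthonormal eigenbasis of $S_i^{1/2}(G_i-\iota_i\gamma^2I)S_i^{1/2}$. For each eigenvector $e$ with eigenvalue $q>0$, let $\xi_k^i$ take each of the values $\pm\sqrt{aT/q}\,S_i^{1/2}e$ with probability $\varsigma q/(2aT)$. Otherwise let it be zero. Its covariance is $\varsigma S_i^{1/2}(\sum ee^\top)S_i^{1/2}\le S_i$.

The probabilities of a nonzero value, over all channels and times, sum to $\mu/a$. So all samples vanish with probability at most $e^{-\mu/a}$, and some sample at an exceptional time is nonzero with probability at most $\theta\mu/a$. Every other nonzero sample contributes at least $aT$ to $U$.
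\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
(i) The state $\col(g-r,\chi)$ does not depend on the forecast. Its system matrices are
\[
\mathcal A=\begin{bmatrix}A+BD_cH&BC_c\\B_cH&A_c\end{bmatrix},\quad
\mathcal B_d=\begin{bmatrix}E\\0\end{bmatrix},\quad \mathcal B_u=\begin{bmatrix}B\\0\end{bmatrix},\quad
\mathcal B_n=\begin{bmatrix}BD_c\\B_c\end{bmatrix},\quad\mathcal C=[C\ \ 0].
\]
Let $\mathcal X=\left[\begin{smallmatrix}\Omega&\Upsilon\\\Upsilon&-\Upsilon\end{smallmatrix}\right]$ and $\Pi=\left[\begin{smallmatrix}W&I\\W&0\end{smallmatrix}\right]$. Multiplying out gives $\Pi^\top\mathcal X\Pi=\mathbf W$, $\Pi^\top\mathcal X\mathcal A\Pi=\mathbf A$, $\Pi^\top\mathcal X\mathcal B_i=\mathbf B_i$ and $\mathcal C\Pi=\mathbf C$. Hence \eqref{eq:lmi2} yields
\begin{equation}\label{eq:analysis}
\mathcal X>0,\qquad \mathcal X>\mathcal A^\top\mathcal X\mathcal A+\mathcal C^\top\mathcal C,\qquad \mathcal B_i^\top\mathcal X\mathcal B_i<X_i+\iota_i\gamma^2I.
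\end{equation}
So $\mathcal A$ is Schur, $G_i-\iota_i\gamma^2I\le X_i$, $\mu>0$, and \eqref{eq:loop} holds.

Apply Lemma~\ref{lem:split} to $z=\col(y_1,\dots,y_T)$. Here $G_{i,k}=\sum_{j\le T-k}h_j^{i\top}h_j^i\le G_i$. Thus $U\le\sum_kx_k$, where the $x_k=\sum_i\|\xi^i_k\|_{X_i}^2$ are independent and nonnegative with mean $\mu$. Failure implies $\sum_kx_k\ge t$ or $R>a_T-t$. Lemma~\ref{lem:fu} and Chebyshev's inequality give \eqref{eq:finite}.

If $\lambda<1$, take $t=a_T-D_T^{2/3}$. Uniformly over $D_T\ge mT$,
\[
t\ge(\gamma^2-\gamma_1^2)mT\,(1-O(T^{-1/3})),
\]
which exceeds $(T+1)\mu$ for large $T$. The last term of \eqref{eq:finite} is $O(D_T^{-1/3})$, and the bound on $p_T$ follows.

Next, $\mu\ge\mu_\gamma(G)\ge\mu^*$. Conversely, take any LTI controller. Its closed-loop observability Gramian can be approximated by strict Lyapunov solutions. Hence \eqref{eq:analysis} has solutions with $X_i\ge0$ and $\sum_i\tr(X_iS_i)$ arbitrarily close to $\mu_\gamma(G)$. The change of variables is lossless: if \eqref{eq:analysis} holds for a controller of any order, then \eqref{eq:lmi2} is solvable with the same $X_i$ \cite{Scherer,Masubuchi}. Therefore $\inf\mu=\mu^*$. Independently, $\gamma_1$ can approach $\gamma_1^*$ through strict solutions of \eqref{eq:ff}.

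(ii) Assume $\mu^*>0$, since otherwise there is nothing to prove. By Lemma~\ref{lem:segment} in the Appendix, the closed-loop $\mathcal H_\infty$ norm from $\bar d$ to $y$ is at least $\gamma_1^*$. A sinusoid at the peak frequency and in the peak direction, scaled so that $D_T=mT$, gives $\nT{\bar y}^2\ge(\gamma_1^{*2}-o(1))mT$.

Fix $0<\mu<\mu^*$ and $a>(\gamma^2-\gamma_1^{*2})m$. Truncate the Gramians at a lag $l$ for which $\mu_\gamma$ is still at least $\mu$. Lemma~\ref{lem:jump} applies with only the last $l$ times exceptional. In \eqref{eq:split}, $R/T\to0$ in mean square uniformly in the distribution. By Remark~\ref{rem:pad}, $\liminf_Tp_T\ge1-e^{-\mu/a}$. Let $\mu/a\uparrow\lambda^*$.

(iii) We have $\mu_\gamma(G)=\max_{0\le\Lambda\le S_d}F(G,\Lambda)$, where
\[
F(G,\Lambda)=\tr((G_d-\gamma^2I)\Lambda)+\tr(G_uS_u)+\tr(G_nS_n).
\]
The impulse responses attained by LTI controllers form a convex set, by the Youla parameterization \cite{ZDG}. The function $F$ is convex and $\ell_2$-continuous in them, and affine in $\Lambda$, which ranges over a compact convex set. Sion's minimax theorem \cite{Sion} gives $\mu^*=\sup_\Lambda f(\Lambda)$, where $f=\inf_{\rm LTI}F$.

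As $f$ is finite and concave, the supremum may be restricted to $\Lambda>0$. There $f(\Lambda)=J(\Lambda)-\gamma^2\tr\Lambda$, by exchanging the infima over $\epsilon$ and over controllers. Hence
\begin{equation}\label{eq:dual}
\mu^*=\sup_{0<\Lambda\le S_d}[J(\Lambda)-\gamma^2\tr\Lambda].
\end{equation}
If $\lambda^*>1$, then \eqref{eq:gap} holds for some $\Lambda$ and some $m'>m$ in place of $m$. The forecast of Lemma~\ref{lem:gauss} has $D_T\ge mT$ for large $T$. By Remark~\ref{rem:pad}, $\liminf_Tp_T\ge1-\delta$ for every $\delta>0$.

(iv) See Appendix~\ref{app:jump}.
\end{proof}

\begin{rem}
The proofs of (i), (ii) and (iv) do not use $S_n>0$. For $S_n=0$ we have $\lambda^\circ=\lambda^*$. With noise-free sensors and $\lambda^*<1$, the value $1-e^{-\lambda^*}$ is therefore optimal among all stabilizing controllers.
\end{rem}

\begin{rem}
Formula \eqref{eq:dual} explains the difference between the two theorems. A distribution can place part of the variance of $\Delta d$ in events too rare to occur within the horizon, which reduces the denominator of $\Gamma_T$. When $\lambda^*>1$, this makes failure nearly certain. When $\lambda^*<1$, the least favorable noise for an optimal LTI design consists of isolated jumps, each just large enough to cause failure. The optimal value thus jumps from $1-1/e$ to one as $\lambda^*$ crosses one.
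\end{rem}

\subsection{The Exact Gain Threshold - the Case of a Constant Forecast}
For $\bar d_k\equiv\bar d$, the counterpart of \cite[Theorem~6]{Yan} involves a static problem. Let $(r,u^r)$ minimize $\|Cr\|$ subject to $r=Ar+Bu^r+E\bar d$. This constraint is feasible by stabilizability.

\begin{cor}
Under Assumption~\ref{as}, let $\gamma_c^2=(\|Cr\|^2+\gamma_2^{*2}\tr S_d)/(\|\bar d\|^2+\tr S_d)$. If $\gamma>\gamma_c$, then \eqref{eq:ctrl}, with this constant reference and $\gamma_2$ close enough to $\gamma_2^*$, gives $\Pb\{\Gamma_T\le\gamma\}\to1$ for every admissible distribution. If $\gamma<\gamma_c$, every stabilizing controller gives $\Pb\{\Gamma_T\le\gamma\}\to0$ under admissible Gaussian noise.
\end{cor}
\begin{proof}
The first claim follows as in Theorem~\ref{thm:main}(i), now with $\nT{\bar y}^2/T\to\|Cr\|^2$. For the second, the static problem has a multiplier $\psi$ with $C^\top Cr=(I-A)^\top\psi$ and $B^\top\psi=0$. The deviation $\tilde g=g-r$ obeys \eqref{eq:plant} with zero forecast, and telescoping gives
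\[
\nT y^2=T\|Cr\|^2+\nT{C\tilde g}^2+2\psi^\top\Big(A\tilde g_0-A\tilde g_T+E\sum_{k\le T}\Delta d_k\Big).
\]
The last term has second moment $O(T)$ by \eqref{eq:stab}. By Lemma~\ref{lem:gauss} with $m=0$ and $\Lambda=S_d$, the quantity $\nT{C\tilde g}^2/T$ exceeds any number below $\gamma_2^{*2}\tr S_d$ with probability tending to one. Finally, $\nT d^2/T\to\|\bar d\|^2+\tr S_d$.
\end{proof}

\subsection{Summary of the Design Procedure}
Offline, compute \eqref{eq:plant} from $\F$ and minimize $\gamma_1^2$ subject to \eqref{eq:ff}. For the ultimate gain, minimize $\gamma_2^2$ subject to \eqref{eq:fb}. For the worst-case failure probability at level $\gamma$, minimize $\sum_i\tr(X_iS_i)$ subject to \eqref{eq:lmi2} instead. In each case retain a nearly optimal strict solution. Online, run \eqref{eq:ref} with \eqref{eq:ctrl} or \eqref{eq:ctrl2}, respectively. Neither design requires $\rho$, $m$ or $T$.

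\section{Numerical Example}\label{sec:example}
Consider $y_k=u_k-2u_{k-1}+d_k$ with $L=1$, $S_d=S_u=1$, $S_n=I_3$ and forecast power $m=1$, so that $\rho=1/2$. When $\Delta d$ has variance $\Lambda$, the posterior variance $\varpi_\Lambda$ of $u_k$ solves
\[
\varpi_\Lambda^{-1}=2+\big(4\varpi_\Lambda+1+\Lambda/(1+\Lambda)\big)^{-1}.
\]
Thus $\varpi_1=\sqrt3/4$ and $\varpi_0=(1+\sqrt{33})/16$.

For a feasible $W$ in either group of \eqref{eq:lmi}, let $q>0$ be the least value of $\|g\|^2_{W^{-1}-C^\top C}$ over windows with $u_k=1$. Condition \eqref{eq:ff} implies $qs^2+\gamma_1^2d^2\ge\frac q{1+q}(d-2s)^2$ for all $s,d$, that is, $q>3$ and $\gamma_1^2\ge q/(q-3)$. Condition \eqref{eq:fb} implies $q\ge3$ and $\gamma_2^2\ge q(1-\varpi_1)+2+4\varpi_1$. These bounds are approached by the stabilizing law $u_k=(2u_{k-1}-d_k)/(1+q)$, with storage $qu_k^2$ plus a small Lyapunov term. Hence $\gamma_1^*=1$ and $\gamma_2^{*2}=5+\varpi_1$, whereas a common $W$ forces
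\[
(\gamma_1^2-\gamma_1^{*2})(\gamma_2^2-\gamma_2^{*2})\ge3(1-\varpi_1).
\]
The exact threshold is $\gamma^2\approx3.22$, while \eqref{eq:old} is vacuous for $\gamma^2\le4.52$. At $\gamma^2=5$, \eqref{eq:old} certifies a success probability below $0.1$, and Theorem~\ref{thm:main} gives one.

The same calculation gives $J(\Lambda)=4+\Lambda+\varpi_\Lambda$. For $\gamma^2\ge2$, \eqref{eq:dual} yields $\mu^*=4+\varpi_0\approx4.42$, and $\mu^\circ=4$. At $\gamma^2=5$ we have $\lambda^*>1$, so $p_T\to1$ for every stabilizing controller. In particular, \eqref{eq:old} cannot be made uniform in the distribution. At $\gamma^2=10$, the optimal limiting value of $p_T$ is approximately $0.388$ among LTI controllers, and no stabilizing controller achieves less than $0.358$.

\section{Conclusion}\label{sec:conclusion}
For independent i.i.d.\ noises with known positive definite covariances, the squared ultimate gain that a stabilizing controller can guarantee has the exact threshold $\rho\gamma_1^{*2}+(1-\rho)\gamma_2^{*2}$. Above it, the guarantee holds with probability one. When the distribution is the worst one for each horizon, the optimal limiting failure probability of LTI control is $1-e^{-\lambda^*}$ for $\lambda^*<1$, and every stabilizing controller has limit one for $\lambda^*>1$.

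We have not determined the nonlinear optimum between $1-e^{-\lambda^\circ}$ and $1-e^{-\lambda^*}$ for noisy sensors, or the behavior exactly at the two thresholds. The effect of estimating $\F$ from finitely many noisy samples also remains to be quantified.

\appendix
\subsection{A Benchmark for Arbitrary Controllers}\label{app:bench}
Fix $\epsilon>0$ and $Q=C^\top C+\epsilon I$. For $v=(v_1,\dots,v_l)$, let $I_l(x,v)$ be the minimum of $\nT[l]{Q^{1/2}g}^2$ over $u_1,\dots,u_l$ in \eqref{eq:plant}, with $g_0=x$ and $d=v$. The next lemma uses the usual game recursion of $\mathcal H_\infty$ control \cite{Basar}.

\begin{lem}\label{lem:segment}
We have $\alpha^2:=\sup_{l,\,v\ne0}I_l(0,v)/\nT[l]v^2\ge\gamma_1^{*2}$. Moreover, under any LTI controller the $\mathcal H_\infty$ norm from $\bar d$ to $y$ is at least $\gamma_1^*$.
\end{lem}
\begin{proof}
Suppose $\alpha<\beta<\gamma_1^*$. The function $I_l$ is a nonnegative quadratic form. By stabilizability, $I_l(x,v)^{1/2}\le c_0\|x\|+\alpha\nT[l]v$ with $c_0$ independent of $l$. So
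\[
V_l(x)=\max_v\,[I_l(x,v)-\beta^2\nT[l]v^2]
\]
are uniformly bounded nonnegative quadratic forms. Appending a zero to $v$ shows that they increase with $l$. Call their limit $\|x\|_P^2$. With $x^+=Ax+Bu+Ed$,
\[
V_{l+1}(x)+\beta^2\|d\|^2\ge\max_v\min_u\,[\|x^+\|_Q^2+I_l(x^+,v)-\beta^2\nT[l]v^2]=\min_u\,[\|x^+\|_Q^2+V_l(x^+)].
\]
The exchange is valid because the quadratic is strictly convex in $u$ and strictly concave in $v$. In the limit, $\min_u\|x^+\|^2_{Q+P}\le\|x\|_P^2+\beta^2\|d\|^2$, and the minimizer is linear in $(x,d)$. Thus \eqref{eq:ff} is feasible with $W_1=(Q+P)^{-1}$ and $\gamma_1=\beta$, a contradiction.

If an LTI loop has norms $c_y$ and $c_g$ from $\bar d$ to $y$ and to $g$, then $\gamma_1^{*2}\le\alpha^2\le c_y^2+\epsilon c_g^2$. Let $\epsilon\to0$.
\end{proof}

Given $m\ge0$ and $\theta>0$, choose $v$ with $\nT[l]v^2=ml$ and $I_l(0,v)\ge(\gamma_1^{*2}-\theta)ml$. Take the forecast $(s_1v,s_2v,\dots)$, where the $s_j$ are fair signs, independent of each other and of everything else. It is bounded, $D_T$ does not depend on the signs, and $D_T/T\to m$.

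Divide time into blocks whose length $N$ is a multiple of $l$, and number the steps of each block $1,\dots,N$. On each block define a \emph{benchmark} trajectory $b=b^s+b^\xi$ of \eqref{eq:plant}, started from zero and driven by the forecast and noise of that block.

The part $b^s$ is the sum of the responses to the individual segments $s_jv$. Each response uses the input, supported from the start of its segment onward, that minimizes its own $Q$-weighted energy in the block. Independence of the signs gives
\begin{equation}\label{eq:bs}
\EV\nT[N]{Q^{1/2}b^s}^2\ge(\gamma_1^{*2}-\theta)mN.
\end{equation}
There are two choices for the noise response $b^\xi$, each with associated observations $o_k$.
\begin{itemize}
\item \emph{Gaussian case.} The noise is as in Lemma~\ref{lem:gauss}. Let $g^\xi$ be the uncontrolled noise response from zero, and $o_k=Hg^\xi_{k-1}+\xi^n_k$. Then $b^\xi$ is the optimal $N$-step LQG trajectory. Its input at time $k$ is linear in $o_1,\dots,o_k$.
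\item \emph{Revealed case.} The distribution is arbitrary, with covariances at most $S_i$. Let $o_1=\xi_1^n$ and $o_k=(\xi^d_{k-1},\xi^u_{k-1},\xi_k^n)$ for $k>1$. Then $b^\xi$ is the sum of the minimum-energy responses to the individual samples $\xi^d_k,\xi^u_k$, with inputs supported from $k+1$ onward. These responses have energies $\|E\xi_k^d\|^2_{M_{N-k}}$ and $\|B\xi^u_k\|^2_{M_{N-k}}$.
\end{itemize}

\begin{lem}\label{lem:compare}
In either case, for any stabilizing controller and $T'=N\lfloor T/N\rfloor$,
\begin{equation}\label{eq:compare}
\nT y^2+\epsilon\nT g^2\ge\nT[T']{Q^{1/2}b}^2+Z_{T'},
\end{equation}
where $Z$ is a martingale indexed by multiples of $N$, with $\EV Z_{T'}^2\le c'T'$. In the revealed case, $c'$ does not depend on the distribution.
\end{lem}
\begin{proof}
Consider one block. Let $\mathcal G$ be generated by the seed and by all signs and noises of earlier blocks. Let $\mathcal I_k$ be generated by $\mathcal G$, by $o_1,\dots,o_k$, and by the signs of the segments begun by time $k$. The measurement $w^m_{k-1}$ is determined by $o_1,\dots,o_k$, the initial state of the block, and earlier commands and forecasts. By induction, $\bar u_k$ is $\mathcal I_k$-measurable. So is its difference $\tilde u_k$ from the benchmark command.

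Put $\psi_k=\sum_{j=k}^N(A^{j-k})^\top Qb_j$. Then $2B^\top\psi_k$ is the gradient of the benchmark energy with respect to the $k$th input. We claim that $B^\top\psi_k$ is centered and independent of $\mathcal I_k$. It is linear in the signs and noises of the block. By optimality, segments begun by time $k$ contribute nothing to it. In the revealed case the same holds for samples $\xi^d_j,\xi^u_j$ with $j<k$, and $\xi^n$ does not appear. In the Gaussian case, optimality makes the noise contribution uncorrelated with $o_1,\dots,o_k$, hence independent of them. Since signs, noises and $\mathcal G$ are independent, the claim follows.

Both trajectories have the same forecast and noise, so
\begin{equation}\label{eq:diff}
g_k-b_k=A(g_{k-1}-b_{k-1})+B\tilde u_k,\qquad b_0=0.
\end{equation}
With $g_0$ now denoting the initial state of the block,
\[
\zeta:=\sum_{k=1}^N(g_k-b_k)^\top Qb_k=(Ag_0)^\top\psi_1+\sum_{k=1}^N\tilde u_k^\top B^\top\psi_k.
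\]
In each term the second factor is centered and independent of the first factor together with $\mathcal G$. Hence $\EV[\zeta\mid\mathcal G]=0$. Since $B$ has full column rank, \eqref{eq:diff} bounds $\tilde u$ in terms of $g$ and $b$. Independence then gives $\EV\zeta^2\le c_1(1+\sum_{k=0}^N\EV\|g_k\|^2)$, where $c_1$ depends on the noise only through bounds on the second moments of $b$.

Let $Z$ be the sum of $2\zeta$ over the completed blocks. Then \eqref{eq:stab} gives its variance bound, and $\|g_k\|_Q^2\ge\|b_k\|_Q^2+2(g_k-b_k)^\top Qb_k$ gives \eqref{eq:compare}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gauss}}\label{app:gauss}
Let $4\sigma>0$ be the difference between the two sides of \eqref{eq:gap}. Take $\epsilon=\delta\sigma/(c(1+m))$, with $c$ from \eqref{eq:stab}, and take $\theta$ with $\theta m\le\sigma$. Use the Gaussian benchmark, with $N$ so large that $\EV\nT[N]{Q^{1/2}b^\xi}^2\ge(J(\Lambda)-\sigma)N$.

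The benchmark blocks are i.i.d., and $b^s$ and $b^\xi$ are uncorrelated. Doob's inequality and the Borel--Cantelli lemma along dyadic times give $Z_{T'}/T\to0$ almost surely. By the strong law, \eqref{eq:bs}, \eqref{eq:compare} and Lemma~\ref{lem:slln} for $d$,
\[
\liminf_{T\to\infty}\frac1T\big[\nT y^2+\epsilon\nT g^2-\gamma^2\nT d^2\big]\ge2\sigma\quad\text{almost surely}.
\]
By Fubini's theorem this holds almost surely for some fixed sequence of signs. For the resulting deterministic forecast, Markov's inequality and \eqref{eq:stab} give
\[
\Pb\{\Gamma_T\le\gamma\}\le\Pb\{\epsilon\nT g^2\ge\sigma T\}+o(1)\le\delta+o(1).
\]
If $m=0$ then $v=0$, which proves the last assertion.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:finite}(iv)}\label{app:jump}
Assume $\mu^\circ>0$. Fix $0<\mu<\mu^\circ$, $m'>m$ and $\theta>0$, and put $\epsilon=\theta^2/(c(1+m'))$.

The law $\bar u_k=K\F^\dagger\col(w^m_{k-1-L},\dots,w^m_{k-1})$, with $K$ from Section~\ref{sec:lqg}, is an LTI controller. Without sensor noise it equals $Kg_{k-1}$ from rest, and also from any initial condition once its buffer has filled. Its Gramians therefore satisfy $G_d\le E^\top ME$ and $G_u\le B^\top MB$. Since $\mu_\gamma$ is monotone and continuous, there is $j$ with
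\[
\mu_\gamma(E^\top M_jE,\ B^\top M_jB,\ 0)\ge\mu.
\]
Use the revealed benchmark with forecast power $m'$ and $N\ge2j/\theta$. Conditionally on the signs, apply Lemma~\ref{lem:split} to $z=\col(Q^{1/2}b_1,\dots,Q^{1/2}b_{T'})$. Its covariance is block diagonal and bounded independently of $T$ and of the distribution. Hence $R/T$ and $Z_{T'}/T$ tend to zero in mean square, uniformly in the distribution. By \eqref{eq:bs} and the strong law for the signs, $\lim\|\bar z\|^2/T\ge(\gamma_1^{*2}-\theta)m'$ almost surely.

The hypothesis of Lemma~\ref{lem:jump} holds except at the last $j$ steps of each block and at the steps after $T'$. For large $T$ these number at most $\theta T$. Choose the distribution of that lemma with $a=(\gamma^2-\gamma_1^{*2}+\theta)m'+2\theta$. By \eqref{eq:stab}, $\Pb\{\epsilon\nT g^2\ge\theta T\}\le\theta+o(1)$. Combining \eqref{eq:split} and \eqref{eq:compare}, we obtain $\nT y^2-\gamma^2\nT d^2\ge\theta T/2$ with probability at least
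\[
1-e^{-\mu/a}-\theta\mu/a-\theta-o(1).
\]
This probability is an average over forecasts with $D_T\ge mT$, so by Remark~\ref{rem:pad} it is at most $p_T$. Let $T\to\infty$, and then $\theta\downarrow0$, $m'\downarrow m$ and $\mu\uparrow\mu^\circ$.\hfill$\square$

\end{document}
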